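\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Relative fixed-width stopping rules for any number of parameters in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo (MCMC) run is usually asked to deliver many posterior summaries at once. The relative standard deviation stopping rule of Flegal and Gong ends the run when each confidence interval is shorter than a fraction $\eps$ of the corresponding posterior standard deviation. It is asymptotically valid for a fixed number $p$ of parameters, but at any fixed $\eps$ its simultaneous coverage can tend to zero as $p$ grows. We give a version whose simultaneous coverage is at least nominal for all $\eps$ below a threshold that does not depend on $p$. It applies to expectations and quantiles under the moment and mixing conditions commonly used for fixed $p$. To first order, it stops at the time prescribed by the true asymptotic covariance matrix, subject to a minimum effort of $\eps^{-a}\log p$ iterations with $a<2$. Examples show that no procedure can avoid either cost, and that our range of exponents $a$ is sharp for reversible geometrically ergodic chains and for slowly mixing chains.
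\end{abstract}

\section{Introduction} \label{sec:intro}

Every Markov chain Monte Carlo (MCMC) experiment needs a decision about when to stop. Fixed-width rules tie this decision to the accuracy of the output: sampling continues until a confidence interval is short enough. The idea goes back to \citet{chow:1965}, was developed for stochastic simulation by \citet{glyn:1992}, and was brought to MCMC by \citet{jone:2006}.

\citet{fleg:2015} proposed measuring the width against the posterior standard deviation, so that one tolerance serves parameters of every scale. They proved that the resulting rule is asymptotically valid. Its main attraction is in problems with many parameters, such as those of \citet{gong:2016}. The theorem, however, treats one parameter at a time, and it leaves open how small the tolerance must be when there are many. In this paper we obtain a guarantee that is uniform in their number.

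To describe the problem, let $\pi$ be a distribution on $\sX\subseteq\R^d$ and let $\theta_1,\dots,\theta_p$ be features of $\pi$, such as expectations or quantiles. Let $\lambda_j$ be the standard deviation associated with $\theta_j$, and let $\hat\theta_{n,j}$ be an estimator based on $n$ steps of a Markov chain with invariant distribution $\pi$. Given $\eps$ and $\delta$, we want intervals of widths about $\eps\lambda_j$ that cover all the $\theta_j$ with probability $1-\delta$. For fixed $p$, a central limit theorem (CLT) typically gives
\begin{equation} \label{eq:clt}
\sqrt n\,\bigl((\hat\theta_{n,j}-\theta_j)/\lambda_j\bigr)_{j\le p}\stackrel{d}{\to}\mathrm N_p(0,\Sigma).
\end{equation}
Write $\|x\|=\max_j|x_j|$. For a covariance matrix $\Gamma$, let $G_\Gamma\sim\mathrm N_p(0,\Gamma)$ and let $c(\Gamma)$ be the $1-\delta$ quantile of $\|G_\Gamma\|$. If $\Sigma$ were known and \eqref{eq:clt} were exact, the required effort would be
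\begin{equation} \label{eq:oracle}
n^\circ=4c^2/\eps^2,\qquad c=c(\Sigma).
\end{equation}

Earlier work covers parts of this problem. \citet{vats:2019} prove validity of a relative fixed-volume rule for fixed $p$, and \citet{robe:2021} construct simultaneous intervals for a fixed collection of means and quantiles. \citet{blan:2026} extend fixed-width stopping for a scalar mean to heavy tails and long memory. The closest result is that of \citet{peng:2024}, who let the dimension grow in a fixed-volume rule and require a simulation effort polynomial in the dimension. In contrast, $n^\circ$ is at most of order $\eps^{-2}\log p$.

At nonrandom sample sizes, Gaussian and bootstrap approximations for maxima allow $\log p$ to grow like a fractional power of $n$. See \citet{cck:2013} and \citet{cckk:2026} for independent data and \citet{zhan:2017} for time series. This is not enough here, since $(\log p)/n^\circ$ can remain of order $\eps^2$ as $p\to\infty$. In that regime the Gaussian approximation to the coverage probability is false. Indeed, Section~\ref{sec:expo} shows that for every $\eps$ the coverage of the original rule can tend to zero, even with independent draws, known variances and a Bonferroni correction.

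What survives is an approximation of the maximum error up to a factor close to one. We use it to construct a rule with two properties. First, its simultaneous coverage is at least $1-\delta$ for all $p$ once $\eps\le\eps_0$, where $\eps_0$ does not depend on $p$. Second, uniformly in $p$, it stops after
\[
(1+o(1))\max\{n^\circ,\ \eps^{-a}\log(2p+1)\}
\]
iterations, for an exponent $a<2$. We need $r>2$ moments of each coordinate and polynomial ergodicity of order $m>r/(r-2)$, as \citet{vats:2019} do for fixed $p$. The matrix $\Sigma$ may be singular, and coverage of quantiles needs no density.

Section~\ref{sec:fixed} defines the rule and states the main theorem. Section~\ref{sec:app} applies it to expectations and quantiles. Section~\ref{sec:examples} gives three examples that show what cannot be improved, and ends with a discussion. Proofs are in the appendices.

\section{Sequential fixed-width procedures} \label{sec:fixed}

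Fix $\delta\in(0,1)$. Let $\Phi$ be the standard Normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. For a single parameter $\theta$ with asymptotic standard deviation $\sigma>0$, the relative standard deviation rule is
\[
T_3(\eps)=\inf\bigl\{n\ge1: 2z_{\delta/2}\hat\sigma_n/\sqrt n+n^{-1}\le\eps\hat\lambda_n\bigr\},
\]
possibly with a fixed minimum run length. We recall its guarantee.

\begin{proposition}[\citealp{fleg:2015}, Theorem 1] \label{prop:fg}
If $\hat\theta_n$ satisfies a functional CLT, and $\hat\sigma_n\to\sigma$ and $\hat\lambda_n\to\lambda>0$ almost surely, then $T_3(\eps)$ is finite almost surely. As $\eps\to0$, the interval $\hat\theta_n\pm z_{\delta/2}\hat\sigma_n/\sqrt n$ at $n=T_3(\eps)$ covers $\theta$ with probability tending to $1-\delta$.
\end{proposition}

A statement that is uniform in $p$ needs quantitative assumptions. Throughout, $K\ge1$ is a constant, $P$ is the Markov kernel, $\pi f=E_\pi f$, and $\|f\|_r$ is the $L^r(\pi)$ norm. The chain and its state space may change with $p$ and $\eps$, provided the constants stay fixed.

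\begin{condition} \label{cond:mix}
For some $r>2$ and $m>r/(r-2)$,
\[
\sup_A|P^n(x,A)-\pi(A)|\le M(x)\,n^{-m}\qquad(x\in\sX,\ n\ge1),
\]
where the mean of $M$ is at most $K$ under both $\pi$ and the initial distribution. In addition, either
(a) $m<2r/(r-2)$, or
(b) $\|Pf\|_2\le(1-1/K)\|f\|_2$ whenever $\pi f=0$.
\end{condition}

The last requirement excludes no chain, because (a) can always be arranged by lowering $m$. Its role is to determine the exponent
\begin{equation} \label{eq:a0}
a_0=\frac{r}{r-1}\Bigl(1+\frac1m\Bigr).
\end{equation}
Note that $a_0<2$ is equivalent to $m>r/(r-2)$. A reversible geometrically ergodic chain satisfies (b) and allows every $m$ \citep{numm:1982,robe:1997}.

Choose any $a\in(a_0,2)$, and then $\tau$ and $\nu$ with
\begin{equation} \label{eq:exponents}
\tau>r/(r-1),\qquad \nu>\tau/m,\qquad \tau+\nu<a.
\end{equation}
Put $L=\log(2p+1)$ and
\[
\alpha=\eps^{\tau},\qquad b=\lceil\eps^{-\nu}\rceil,\qquad n_0=b\lceil L/\alpha\rceil,\qquad n^*=b\lceil\eps^{-a}L/b\rceil .
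\]
Here $b$ is the batch size and $n^*$ is the minimum simulation effort. The run begins with a burn-in of $3n_0$ steps, whose middle third we call the \emph{pilot}. Its cost is negligible, since $n_0/n^*\to0$ uniformly in $p$. The draws after burn-in are $X_1,X_2,\dots$.

From the pilot and $X_1,\dots,X_n$ we compute two things. The first is a set of intervals $C_1[n],\dots,C_p[n]$ of the desired widths, for example $\hat\theta_{n,j}\pm\eps\hat\lambda_{n,j}/2$. The second is a set of \emph{scores} $\hat y_{n,1},\dots,\hat y_{n,n}\in\R^p$, which estimate the standardized influence of each draw and always satisfy $n^{-1}\sum_{i\le n}\hat y_{n,i,j}^2\le K$. Section~\ref{sec:app} gives explicit choices. When $b$ divides $n$, define the batch means estimator and its critical value by
\begin{equation} \label{eq:bm}
\hat\Sigma_n=\frac1n\sum_{k=1}^{n/b}\hat W_k\hat W_k^{T},\qquad \hat W_k=\sum_{i=(k-1)b+1}^{kb}\hat y_{n,i},\qquad \hat c_n=c(\hat\Sigma_n).
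\end{equation}
Thus $\hat c_n$ is the conditional $1-\delta$ quantile of $\|n^{-1/2}\sum_kZ_k\hat W_k\|$ for independent standard Normal $Z_k$. This is a block version of the multiplier bootstrap of \citet{cck:2013}, and it does not require forming a $p\times p$ matrix. For a margin $\kappa>0$, we stop at
\[
T=T(\eps)=\inf\bigl\{n\in\{n^*,n^*+b,\dots\}: 2(1+\kappa)\hat c_n/\sqrt n\le\eps\bigr\}.
\]
When $p=1$, $\hat c_n$ has the form $z_{\delta/2}\hat\sigma_n/\hat\lambda_n$, and the criterion is that of $T_3$ with a margin.

Our second condition says that the estimators behave like ergodic averages of standardized influence functions $h_j$, or of bounded approximations $\psi_j$ to them. Let $\cN$ be the set of multiples of $b$ in $[n^*,n^*/\eps]$, and write $\bar f_n=n^{-1}\sum_{i\le n}f(X_i)$.

\begin{condition} \label{cond:lin}
There are a constant $\zeta>0$, functions $h_j$ with $\pi h_j=0$ and $\|h_j\|_r\le K$, and functions $\psi_j$ that may depend on the pilot, with the following property. With probability at least $1-K\eps^\zeta$, for all $j\le p$ and $n\in\cN$:
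\begin{enumerate}
\item[(a)] $\pi\psi_j=0$, $\ |\psi_j|\le K\alpha^{-1/r}$, $\ \|\psi_j\|_r\le K$ and $\|\psi_j-h_j\|_2^2\le K\alpha^{1-2/r}$;
\item[(b)] $|\bar\psi_{n,j}|\le(1-\eps^\zeta)\eps/2\ \Longrightarrow\ \theta_j\in C_j[n]\ \Longrightarrow\ |\bar\psi_{n,j}|\le(1+\eps^\zeta)\eps/2$;
\item[(c)] $n^{-1}\sum_{i\le n}\{\hat y_{n,i,j}/w_{n,j}-\psi_j(X_i)\}^2\le K(\eps+|\bar\psi_{n,j}|)$ for some $w_{n,j}\in[1-\eps^\zeta,1+\eps^\zeta]$.
\end{enumerate}
\end{condition}

From now on $\Sigma=\lim_n n\Cov_\pi(\bar h_n)$, which exists under these conditions. Define $c$ and $n^\circ$ by \eqref{eq:oracle}, and let $N=\max\{n^\circ,n^*\}$. The following result is proved in Appendix~\ref{app:main}.

\begin{theorem} \label{thm:main}
There are positive constants $\eps_0,\gamma,C$, depending only on $\delta,K,r,m,a,\tau,\nu,\zeta$, with the following property. Let $\eps\le\eps_0$, $\eps^\gamma\le\kappa\le1$ and $p\ge1$ be arbitrary, and suppose Conditions~\ref{cond:mix} and~\ref{cond:lin} hold. Then the simulation always terminates, and
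\begin{enumerate}
\item[(i)] $\Pr(\theta_j\in C_j[T]\text{ for all }j\le p)\ge1-\delta$;
\item[(ii)] $\Pr(|T/N-1|\le4\kappa)\ge1-\eps^\gamma$;
\item[(iii)] if $n^\circ\ge n^*$ and $\min_j\Sigma_{jj}\ge1/K$, the probability in (i) is at most $1-\delta+C\kappa c^2$.
\end{enumerate}
\end{theorem}

The choice $\kappa=1/\log(1/\eps)$ is admissible for all small $\eps$, and gives $T/N\to1$ in probability uniformly in $p$. For a fixed problem with positive asymptotic variances we have $n^*=o(n^\circ)$, so the coverage tends to exactly $1-\delta$. When $p=1$, $n^\circ=4z_{\delta/2}^2\sigma^2/(\eps\lambda)^2$ is also the first-order value of $T_3(\eps)$. We therefore recover the conclusion of Proposition~\ref{prop:fg} at no first-order cost. By (iii), the coverage remains asymptotically exact for growing $p$ as long as its hypotheses hold and $\kappa c^2\to0$.

\begin{remark}
Suppose $\max_j\Sigma_{jj}\ge1/K$. A Bonferroni correction prescribes the effort $4z^2_{\delta/(2p)}\max_j\Sigma_{jj}/\eps^2$, which is of order $L/\eps^2$. This is never less than $n^\circ$, and it exceeds $n^*$ by a factor of order $\eps^{a-2}$. So $N$ is at most the Bonferroni effort for small $\eps$, and it can be much smaller for correlated estimators. The minimum effort is inactive whenever $L=o(c^2\eps^{a-2})$. In particular, it is inactive for every $p$ when $c^2$ is of order $L$.
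\end{remark}

\begin{remark}
\citet{cckk:2022} improve bootstrap coverage by adding a small constant to the critical value. Our margin is multiplicative because the approximation error we control is proportional to the size of the maximum.
\end{remark}

\section{Applications} \label{sec:app}

We now verify Condition~\ref{cond:lin} for the two kinds of parameter considered by \citet{fleg:2015}. In both propositions, $\zeta$, the enlarged value of $K$ and the required smallness of $\eps$ depend only on the constants, and not on $p$. Each applies to any subset of the $p$ parameters, so expectations and quantiles can be monitored together. The proofs are in Appendix~\ref{app:app}.

\subsection{Expectations}

Let $\theta_j=\pi g_j$ and $\lambda_j^2=\Var_\pi g_j\in(0,\infty)$, and set $h_j=(g_j-\theta_j)/\lambda_j$. With few moments, one extreme draw can spoil an ordinary average, and a large $p$ gives many chances for this to happen. We therefore clip at levels taken from a separate sample, following \citet{lugo:2021}. See \citet{rese:2024} for trimmed means in high-dimensional inference.

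Let $l_j$ and $u_j$ be the $\lceil\alpha n_0\rceil$th smallest and largest values of $g_j$ in the pilot, and let $\tilde g_j=\min\{\max\{g_j,l_j\},u_j\}$. Let $\hat\theta_{n,j}$ and $\hat\lambda^2_{n,j}$ be the mean and variance, with divisor $n$, of $\tilde g_j(X_1),\dots,\tilde g_j(X_n)$. With $0/0=0$, define
\[
C_j[n]=\bigl[\hat\theta_{n,j}-\eps\hat\lambda_{n,j}/2,\ \hat\theta_{n,j}+\eps\hat\lambda_{n,j}/2\bigr],\qquad
\hat y_{n,i,j}=\frac{\tilde g_j(X_i)-\hat\theta_{n,j}}{\hat\lambda_{n,j}}.
\]

\begin{proposition} \label{prop:mean}
Suppose Condition~\ref{cond:mix} holds and $\|h_j\|_r\le K$ for all $j$. Then Condition~\ref{cond:lin} holds for small $\eps$. On the same event, $|\hat\lambda_{n,j}/\lambda_j-1|\le\eps^\zeta$ for all $j$ and all $n\in\cN$.
\end{proposition}

No assumption is made on $\max_j|h_j|$. If $|h_j|\le K$ for all $j$, the clipping can be omitted.

\subsection{Quantiles}

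Let $F_j$ be the distribution function of $g_j$ under $\pi$, and let $\theta_j=F_j^{-1}(q_j)$. Set $s_j=\{q_j(1-q_j)\}^{1/2}$ and $h_j=\{I(g_j\le\theta_j)-q_j\}/s_j$. Rank $g_j(X_1),\dots,g_j(X_n)$, breaking ties by time, and let $\hat\xi_{n,j}(q)$ be the value of rank $\lceil nq\rceil$. We form the interval by inverting the empirical distribution function, as in \citet{wood:1952}:
\[
C_j[n]=\bigl[\hat\xi_{n,j}(q_j-\eps s_j/2),\ \hat\xi_{n,j}(q_j+\eps s_j/2)\bigr).
\]
The scores are $\hat y_{n,i,j}=\{I(g_j(X_i)\text{ has rank at most }\lceil nq_j\rceil)-q_j\}/s_j$.

\begin{proposition} \label{prop:quant}
Suppose Condition~\ref{cond:mix} holds, each $F_j$ is continuous, and $1/K\le q_j\le1-1/K$. Then Condition~\ref{cond:lin} holds for small $\eps$. On the same event, for all $j$ and all $n\in\cN$, the values of $F_j$ at the endpoints of $C_j[n]$ are within $\eps^\zeta$ of $q_j$, and their difference is within a factor $1\pm\eps^\zeta$ of $\eps s_j$.
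\end{proposition}

These $h_j$ are bounded, so $r$ can be as large as we like and any order $m>1$ suffices. Neither a density estimate nor a functional CLT for sample quantiles is needed. A density enters only in interpreting the width. If $F_j$ has a positive continuous density $f_j$ near $\theta_j$, and $f_j(F_j^{-1}(q))/f_j(\theta_j)\to1$ as $q\to q_j$ uniformly in $j$, the mean value theorem shows that the widths are $(1+o(1))\eps\lambda_j$ with $\lambda_j=s_j/f_j(\theta_j)$.

\section{Examples} \label{sec:examples}

The three examples concern, in turn, the margin $\kappa$, the effort $n^\circ$ and the minimum effort $n^*$. The proofs are in Appendix~\ref{app:ex}.

\subsection{Exponential distribution} \label{sec:expo}

Draw independently from a product of $p$ Exp(1) distributions and estimate the $p$ means. Use the true values $\hat\sigma_n=\hat\lambda_n=1$, so that Proposition~\ref{prop:fg} applies to each coordinate. To adjust for multiplicity, replace $z_{\delta/2}$ in $T_3$ and in the intervals by either the Bonferroni value $z_{\delta/(2p)}$ or the exact Gaussian value $c(I_p)$.

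\begin{proposition} \label{prop:expo}
For every fixed $\eps>0$, the simultaneous coverage at $T_3(\eps)$ tends to zero as $p\to\infty$.
\end{proposition}

Thus Proposition~\ref{prop:fg} is not uniform in $p$, and better variance estimation cannot make it so.

\subsection{Multivariate Normal distribution}

Let the $X_i$ be independent $\mathrm N_p(\theta,\Sigma)$, where $\Sigma$ is a known nonsingular correlation matrix. Consider any procedure that stops at a time $T'$ and reports an interval for each $\theta_j$.

\begin{proposition} \label{prop:normal}
Let $0<x<1$ and suppose $w^2n\le(1-x)^2\eps^2n^\circ$. Then
\[
\inf_\theta{\Pr}_\theta(T'\le n,\text{ and all intervals cover and have width at most }w)\le\Phi(z_\delta-xz_{\delta/2})<1-\delta .
\]
\end{proposition}

Taking $w=(1+o(1))\eps$ shows that no procedure valid for all $\theta$ can save a fixed fraction of $n^\circ$ uniformly in $\theta$, whatever $p$ and $\Sigma$ are.

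\subsection{A chain with rare sticky states}

Fix $r>2$ and either $r/(r-2)<m<2r/(r-2)$ or $m=\infty$. Define $\rho$ by $\rho^{1-1/r}=8\eps$, and put $A=\rho^{-1/r}$ and $H=\rho^{-1/m}$. A state is $(Z,D,V_1,\dots,V_p)$. In a \emph{fresh} state the components are independent, with
\[
Z\text{ uniform on }\{-1,1\},\qquad D\sim\text{Bernoulli}\Bigl(\frac{\rho}{H(1-\rho)+\rho}\Bigr),\qquad V_j\sim\text{Bernoulli}(\eps^2).
\]
If $D=0$ the chain moves to a fresh state. If $D=1$ it does so with probability $1/H$ and otherwise stays put. This chain is reversible with $\pi(D=1)=\rho$, and we start it from $\pi$. The targets are the expectations of $g_j=Z+ADV_j$.

Call this model $0$. Model $j$, for $1\le j\le p$, is the same except that $V_j\equiv1$. When $m=\infty$ the draws are independent, so Condition~\ref{cond:mix}(b) holds for every order, and we read \eqref{eq:a0} as $a_0=r/(r-1)$.

\begin{proposition} \label{prop:sticky}
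Let $\eps\to0$ and $p\to\infty$. All $p+1$ models satisfy the assumptions of Proposition~\ref{prop:mean} with a fixed $K$, and in model $0$ we have $n^\circ=O(\eps^{-2}+L)$.

Consider any procedure that observes only the values of $g_1,\dots,g_p$ along the chain and stops after $T'$ draws in total. Suppose that in each model, with probability at least $1-\delta'$, its intervals all cover and have widths at most $2\eps\lambda_j$. Then in model $0$,
\[
\Pr(T'\le n)\le2\delta'+o(1)\qquad\text{whenever}\qquad n=o\bigl(\eps^{-a_0}L/\log(1/\eps)\bigr).
\]
\end{proposition}

Take $L\ge\eps^{-2}$ and $\delta<\delta'<1/2$. Then $n^\circ=O(L)$, so no such procedure can stop by time $O(\max\{n^\circ,\eps^{-a}L\})$ with probability tending to one if $a<a_0$. Theorem~\ref{thm:main} achieves this for every $a\in(a_0,2)$.

\subsection{Discussion}

One relative tolerance can serve any number of parameters. The changes needed are a joint critical value with a small margin, a minimum effort proportional to $\log p$, and light clipping of unbounded functions. For example, $\tau=1.1$, $\nu=0.6$ and $a=1.75$ satisfy \eqref{eq:exponents} for any chain of order at least two when twelve moments are available. For quantiles of a reversible geometrically ergodic chain, $a$ can be arbitrarily close to one.

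The result has limits. Proposition~\ref{prop:fg} allows any estimator with a functional CLT, whereas we require the linear approximation in Condition~\ref{cond:lin}. The threshold $\eps_0$ depends on the mixing and moment constants, and we have neither computed it nor studied it numerically. We also treat $\hat c_n$ as computed exactly. Finally, chains of order above $2r/(r-2)$ that fail Condition~\ref{cond:mix}(b) are covered by lowering $m$, and we do not know whether the resulting minimum effort is the smallest possible for them.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

\subsection{Conventions}

Throughout, $\eps$ is small and $C$ denotes a constant depending only on those listed in the theorem. The letter $\omega$ denotes a quantity $C\eps^\chi$, where $\chi>0$ is another such constant. Both may change from line to line, and neither depends on $p$ or on $\kappa\in(0,1]$. We write $x\prec y$ for $x\le\omega y$, and \emph{whp} for ``with probability at least $1-\omega$''. A factor $\log(1/\eps)$ does not affect $\prec$. By Markov's inequality, a nonnegative $Y$ with $EY\prec y$ satisfies $Y\prec y$ whp.

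Put
\[
B=K\alpha^{-1/r},\qquad \ell=\lceil\eps^{-(\nu+\tau/m)/2}\rceil,\qquad \bar c=\frac{\eps\sqrt N}{2}=\max\Bigl\{c,\frac{\eps\sqrt{n^*}}2\Bigr\},\qquad \vartheta=\frac{\bar c}{\sqrt L}.
\]
By \eqref{eq:exponents},
\begin{equation} \label{eq:rel1}
B\alpha\prec\eps,\qquad \ell\prec b\prec1/\eps,\qquad \ell^{-m}\prec\alpha,\qquad bL/\alpha\prec n^*.
\end{equation}
Since $\vartheta^2\ge\eps^2n^*/(4L)$, these imply
\begin{equation} \label{eq:rel2}
bBL\prec\eps n^*\le2\bar c\sqrt{n^*},\qquad bB^2\alpha\prec\vartheta^2,\qquad b^2B^2L/n^*\prec\vartheta^2 .
\end{equation}

Let $\cU=\{0,\pm e_1,\dots,\pm e_p\}$ and $\cD=\{u-u':u,u'\in\cU\}$. For $t\ge0$ set $t_0=t$ and $t_u=0$ for $u\ne0$, so that $\|x\|\vee t=\max_{u\in\cU}(u^Tx+t_u)$. For nonnegative random variables define
\[
\Delta(Y,Y')=\sup_{t\ge0}|E(Y\vee t)-E(Y'\vee t)| .
\]
Allowing $t<0$ does not change the supremum. The identity $\int_t^{t+x}\Pr(Y>y)\,dy=E(Y\vee t)-E(Y\vee(t+x))+x$ therefore gives
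\begin{equation} \label{eq:levy}
\Pr(Y>t+x)\le\Pr(Y'>t)+2\Delta(Y,Y')/x\qquad(t\in\R,\ x>0).
\end{equation}

\subsection{Gaussian comparisons}

The first lemma uses the smooth maximum and the interpolation of \citet{chat:2005} and \citet{cck:2013}, with a multiplicative Hessian bound of the kind used by \citet{bach:2010}. Related bounds on expected maxima appear in \citet{trop:2026} and \citet[Lemma~C.2]{cckk:2026}. We prove the two-sided form that we need.

\begin{lemma} \label{lem:comp}
Let $S=\sum_{i\le k}Y_i$, where the $Y_i\in\R^p$ are independent and centered with $\|Y_i\|\le A$. Let $G\sim\mathrm N_p(0,\Cov S)$. For $0<\eta\le1$,
\[
\Delta(\|S\|,\|G\|)\le2\eta E\|G\|+2AL/\eta .
\]
\end{lemma}

\begin{proof}
Fix $t\ge0$, let $H=2A/\eta$, and define $\phi(x)=H\log\sum_{u\in\cU}\exp\{(u^Tx+t_u)/H\}$. Then $0\le\phi(x)-\|x\|\vee t\le HL$. If $w_u(x)$ are the probability weights proportional to the terms of this sum, then
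\[
y^T\nabla^2\phi(x)y=H^{-1}\min_{z\in\R}\sum_uw_u(x)(u^Ty-z)^2 .
\]
When $\|x-x'\|\le A$ we have $w_u(x')\le e^\eta w_u(x)$. Hence, in the positive semidefinite order,
\begin{equation} \label{eq:hess}
e^{-\eta}\nabla^2\phi(x)\preceq\nabla^2\phi(x')\preceq e^\eta\nabla^2\phi(x).
\end{equation}

Take $G$ independent of the $Y_i$. For $\varrho>0$ put $Z_s=\sqrt s\,S+\sqrt{1-s}\,\varrho G$, and let $\Gamma_i=\Cov Y_i$. The first two derivatives of $\phi$ are bounded, so Gaussian integration by parts gives, for $0<s<1$,
\[
2\frac{d}{ds}E\phi(Z_s)=\sum_i\Bigl\{s^{-1/2}E\,Y_i^T\nabla\phi(Z_s)-\varrho^2E\tr(\nabla^2\phi(Z_s)\Gamma_i)\Bigr\}.
\]
The vector $Z^i=Z_s-\sqrt s\,Y_i$ is independent of the centered vector $Y_i$. Thus
\[
s^{-1/2}E\,Y_i^T\nabla\phi(Z_s)=\int_0^1E\,Y_i^T\nabla^2\phi(Z^i+x\sqrt s\,Y_i)Y_i\,dx .
\]
By \eqref{eq:hess}, this is within a factor $e^{\pm\eta}$ of $E\tr(\nabla^2\phi(Z^i)\Gamma_i)$, and hence within a factor $e^{\pm2\eta}$ of $E\tr(\nabla^2\phi(Z_s)\Gamma_i)\ge0$. The derivative is therefore nonpositive for $\varrho=e^\eta$ and nonnegative for $\varrho=e^{-\eta}$. It follows that $E\phi(e^{-\eta}G)\le E\phi(S)\le E\phi(e^\eta G)$. The lemma follows since $|e^{\pm\eta}-1|\le2\eta$.
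\end{proof}

Write $R=\|G_\Sigma\|$ and $|v|_\Gamma=(v^T\Gamma v)^{1/2}$. Call a covariance matrix $\Gamma$ \emph{close} if $\bigl||v|_\Gamma-|v|_\Sigma\bigr|\prec|v|_\Sigma+\vartheta$ for all $v\in\cD$. Call it \emph{small} if $|v|_\Gamma\prec|v|_\Sigma+\vartheta$ for all $v\in\cD$. Since $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$, a matrix $\Gamma$ is close whenever $|v^T(\Gamma-\Gamma')v|\prec v^T\Gamma'v+\vartheta^2$ on $\cD$ for some close $\Gamma'$.

\begin{lemma} \label{lem:gauss}
\begin{enumerate}
\item[(a)] For $x>0$ and any positive $c'\ge c$,
\[
\Pr(R\le c+xc')\ge\Phi(z_\delta+xz_{\delta/2}),\qquad \Pr(R\le c-xc')\le\Phi(z_\delta-xz_{\delta/2}).
\]
Also $ER\le Cc$.
\item[(b)] If $\Gamma$ is close, then $\Delta(\|G_\Gamma\|,R)\prec\bar c$ and $|c(\Gamma)-c|\prec\bar c$. If $\Gamma$ is small, then $E\|G_\Gamma\|\prec\bar c$.
\item[(c)] If $\min_j\Sigma_{jj}\ge s^2>0$, then $\Pr(c<R\le c+x)\le(x/s)\{1+(c+x)/s\}$ for $x>0$.
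\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $\Sigma=0$ is trivial. Otherwise $\Pr(R\le c)=1-\delta$, and $\bar\sigma=\max_j\Sigma_{jj}^{1/2}$ satisfies $c\ge\bar\sigma z_{\delta/2}$. The variable $R$ is a $\bar\sigma$-Lipschitz function of a standard Normal vector. The Gaussian isoperimetric inequality \citep{bore:1975} thus gives
\[
\Phi^{-1}(\Pr(R\le t+\bar\sigma y))\ge\Phi^{-1}(\Pr(R\le t))+y\qquad(y\ge0).
\]
Both bounds follow. Integrating the first, with $c'=c$, gives $ER\le Cc$.

(b) The Sudakov--Fernique inequality says that, of two Gaussian vectors with the same mean, the one whose coordinate differences all have larger variances has the larger expected maximum \citep{vita:2000,chat:2005}. Suppose $|v|_\Gamma^2\le x^2|v|_{\Gamma'}^2+y^2$ on $\cD$, with $x,y\ge0$. Compare the vectors $(u^TG_\Gamma+t_u)_u$ and $(u^T(xG_{\Gamma'}+yZ)+t_u)_u$, where $Z$ is an independent standard Normal vector. Nonzero elements of $\cD$ have Euclidean length at least one, and $E\|Z\|\le\sqrt{2L}$. Hence
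\begin{equation} \label{eq:sf}
E(\|G_\Gamma\|\vee t)\le E(x\|G_{\Gamma'}\|\vee t)+y\sqrt{2L}.
\end{equation}
For small $\Gamma$, use \eqref{eq:sf} with $\Gamma'=\Sigma$, $x=\omega$, $y=\omega\vartheta$ and $t=0$. For close $\Gamma$, it applies to the pair $\Gamma,\Sigma$ in both orders with $x=1+\omega$ and $y=\omega\vartheta$. Together with $ER\le C\bar c$ this gives $\Delta(\|G_\Gamma\|,R)\le\omega\bar c$.

Now \eqref{eq:levy}, with $x=\sqrt\omega\,\bar c$, compares the two distribution functions up to a shift $\sqrt\omega\,\bar c$ and an error $2\sqrt\omega$. By (a), the distribution function of $R$ exceeds $1-\delta+2\sqrt\omega$ at $c+C\sqrt\omega\,\bar c$, and is below $1-\delta-2\sqrt\omega$ at $c-C\sqrt\omega\,\bar c$. Thus $|c(\Gamma)-c|\prec\bar c$.

(c) We follow \citet{cck:2015}. Let $G_1,\dots,G_{2p}$ be the coordinates of $\pm G_\Sigma$, with standard deviations $\sigma_j$. The variables $Y_j=(G_j-c)/\sigma_j+c/s$ have unit variances, means $\mu_j\ge0$, and correlations $\rho_{ij}$, say. The event in question implies $c/s<\max_jY_j\le(c+x)/s$. After duplicates are removed, $\max_jY_j$ has density
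\[
f(y)=\sum_j\Phi'(y-\mu_j)\Pr\bigl(Y_i-\rho_{ij}Y_j\le(1-\rho_{ij})y\text{ for all }i\bigr).
\]
The ratio $f/\Phi'$ is nondecreasing, so $1\ge f(y)\{1-\Phi(y)\}/\Phi'(y)$. Hence $f(y)\le1+y$ for $y\ge0$, and we integrate.
\end{proof}

\subsection{Reduction to independent blocks}

By Condition~\ref{cond:mix}, the stationary chain has $\beta$-mixing coefficients at most $Kk^{-m}$ at lag $k$. The joint law of the pilot and $(X_i)$ is therefore within $2Kn_0^{-m}\prec1$, in total variation, of the law of two independent stationary runs. In this appendix and the next we work under the latter law.

We use three standard facts. The first is the covariance inequality of \citet{davy:1968}, which gives
\begin{equation} \label{eq:dav}
|\Cov(f(X_1),f(X_{1+k}))|\le C\|f\|_r^2\,k^{-m'},\qquad m'=m(1-2/r)>1 .
\end{equation}

The second is Berbee's coupling \citep{berb:1979,vien:1997}. Suppose $Y_1,Y_2,\dots$ are functions of successive stretches of the chain, each starting at least $\ell$ steps after the previous one ends. On an extended space there are independent $Y_i'$, with $Y_i'$ distributed as $Y_i$, such that $\Pr(Y_i'\ne Y_i)\le K\ell^{-m}\prec\alpha$. For large $p$ the run is so long that some couplings may fail, so we control the fraction of failures. If events $E_i$ have probabilities $\prec\alpha$, then for any integer $k'\ge1$,
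\begin{equation} \label{eq:fail}
\max_{k'\le k\le k'/\eps}\frac1k\sum_{i\le k}I(E_i)\le\sum_{i\le k'/\eps}\frac{I(E_i)}{i\vee k'}\prec\alpha\quad\text{whp},
\end{equation}
because the middle expression has mean at most $\{1+\log(1/\eps)\}\max_i\Pr(E_i)$.

The third is a maximal Bernstein inequality. If $Y_i\in[0,A]$ are i.i.d.\ with mean $\mu$, then for $0<\eta\le1$ and $x>0$,
\begin{equation} \label{eq:bern}
\Pr\Bigl(\Bigl|\sum_{i\le k}Y_i-k\mu\Bigr|>\eta k\mu+Ax/\eta\text{ for some }k\Bigr)\le2e^{-x}.
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $E\exp\{\pm\eta(Y_i-\mu)/A\}\le\exp(\eta^2\mu/A)$. The maximal inequality for nonnegative supermartingales then yields \eqref{eq:bern}.

\subsection{Proof of the theorem}

By Cauchy--Schwarz, the diagonal entries of $\hat\Sigma_n$ are at most $Kb$. So $\hat c_n\le z_{\delta/(2p)}\sqrt{Kb}$ for every $n$, and the simulation always terminates.

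For the remaining claims we condition on a pilot for which Condition~\ref{cond:lin}(a) holds, so that $\psi$ is nonrandom. All estimates are uniform over such pilots. Parts (b) and (c) of the condition are used only by intersecting with an event that holds whp.

\medskip\noindent\emph{Step 1: block covariances.}
For centered $f\in L^r(\pi)$ with autocovariances $\gamma_k$, let $\sigma^2(f)=\gamma_0+2\sum_{k\ge1}\gamma_k$. By \eqref{eq:dav}, $\sigma(\cdot)$ is a finite seminorm and $\Sigma_{jj}\le C$. Hence $c^2\le CL$, and since $a>1$,
\begin{equation} \label{eq:range}
N\prec n^*/\eps .
\end{equation}
Apply Cauchy--Schwarz at lags below $b$ and \eqref{eq:dav} at the others. As $b^{-m}\le\alpha$, we get
\[
\sigma^2(\psi_j-h_j)\le Cb\alpha^{1-2/r}+Cb^{1-m'}\le CbB^2\alpha\prec\vartheta^2 .
\]
So the asymptotic covariance matrix $\Sigma_\psi$ of $\psi$ is close.

For $t\le b$ let $\Gamma_t=b^{-1}\Cov\{\sum_{i\le t}\psi(X_i)\}$. For $v\in\cD$ and $f=v^T\psi$,
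\[
\Bigl|v^T\Gamma_tv-\frac tb\sigma^2(f)\Bigr|\le\frac2b\sum_{k\ge1}\min(k,t)|\gamma_k| .
\]
Under Condition~\ref{cond:mix}(a) we have $1<m'<2$, and the right side is at most $Cb^{1-m'}\prec\vartheta^2$. Under Condition~\ref{cond:mix}(b) it is at most $C\|f\|_2^2/b$. In that case $\hat f=\sum_{k\ge0}P^kf$ satisfies $f=\hat f-P\hat f$, and
\[
\sigma^2(f)=\|\hat f\|_2^2-\|P\hat f\|_2^2\ge\|\hat f\|_2^2/K\ge\|f\|_2^2/(4K).
\]
In both cases the right side is $\prec v^T\Sigma_\psi v+\vartheta^2$. Since $\ell\prec b$, the matrices $\Gamma_b$ and $\Gamma_{b-\ell}$ are close, and $\Gamma_\ell$ is small.

\medskip\noindent\emph{Step 2: partial sums.}
Split each batch sum of $\psi$ into its first $b-\ell$ terms and its last $\ell$ terms. Couple each of the two resulting sequences with an i.i.d.\ sequence, and let $U_k$ and $V_k$ be the respective partial sums of the copies. By \eqref{eq:fail} and \eqref{eq:rel1}, whp
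\begin{equation} \label{eq:dec}
\|n\bar\psi_n-U_k-V_k\|\le CB\alpha n\prec\eps n\qquad\text{for all }n=kb\in\cN .
\end{equation}
The covariance matrices of $U_k$ and $V_k$ are $kb\Gamma_{b-\ell}$ and $kb\Gamma_\ell$. By \eqref{eq:rel2}, $bBL\le\omega\bar c\sqrt{n^*}$. Apply Lemma~\ref{lem:comp} with $A=bB$ and $\eta=\sqrt\omega$, and then Lemma~\ref{lem:gauss}(b). For every $k\ge1$ this gives
\begin{equation} \label{eq:UV}
\Delta\bigl(\|U_k\|,\sqrt{kb}\,R\bigr)+E\|V_k\|\prec\bar c\bigl(\sqrt{kb}+\sqrt{n^*}\bigr),
\qquad E\|U_k\|\le C\bar c\sqrt{kb}+\omega\bar c\sqrt{n^*}.
\end{equation}

Both $\|U_k\|$ and $\|V_k\|$ are submartingales. Doob's inequality on the ranges $2^in^*\le kb\le2^{i+1}n^*$ yields
\[
\Pr\Bigl(\max_{kb\in\cN}\frac{\|U_k\|+\|V_k\|}{kb}>\frac{y\bar c}{\sqrt{n^*}}\Bigr)\le\frac Cy\sum_{i\ge0}2^{-i/2}\le\frac Cy .
\]
Moreover, $\eps\le2\bar c/\sqrt{n^*}$, and $b\bar c/\sqrt{n^*}=\vartheta^2bL/(\bar c\sqrt{n^*})\prec\vartheta^2$ by \eqref{eq:rel2}. Take $y=\eps^{-\chi}$ with $\chi$ small and use \eqref{eq:dec}. Then whp
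\begin{equation} \label{eq:sup}
b(\eps+\|\bar\psi_n\|)\prec\vartheta^2\qquad\text{for all }n\in\cN .
\end{equation}

\medskip\noindent\emph{Step 3: the critical value.}
Let $W_i$ be the batch sums of $\psi$, and for $n=kb$ let $\tilde\Sigma_n=n^{-1}\sum_{i\le k}W_iW_i^T$. For $v\in\cD$, $v^T\tilde\Sigma_nv$ is the average of the $k$ variables $(v^TW_i)^2/b$. These lie in $[0,4bB^2]$ and have mean $v^T\Gamma_bv$.

Couple the odd and the even $W_i$ separately with i.i.d.\ sequences. By \eqref{eq:fail}, whp this changes each average by at most $CbB^2\alpha$. Apply \eqref{eq:bern} to both sequences with $x=2L+\log(1/\eps)$, and take a union bound over the at most $e^{2L}$ elements of $\cD$. Then whp, for all $v\in\cD$ and $n\in\cN$,
\[
|v^T(\tilde\Sigma_n-\Gamma_b)v|\le\eta\,v^T\Gamma_bv+\frac{Cb^2B^2L\log(1/\eps)}{\eta n^*}+CbB^2\alpha .
\]
Take $\eta=\eps^\chi$ with $\chi$ small. By \eqref{eq:rel2}, whp all the $\tilde\Sigma_n$ are close.

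Let $\Sigma_n'$ be the matrix \eqref{eq:bm} computed from the rescaled scores $\hat y_{n,i,j}/w_{n,j}$. Use the triangle inequality across batches, Cauchy--Schwarz within batches, Condition~\ref{cond:lin}(c) and \eqref{eq:sup}. Whp, for all $v\in\cD$ and $n\in\cN$,
\[
\bigl||v|_{\Sigma_n'}-|v|_{\tilde\Sigma_n}\bigr|\le2\{Kb(\eps+\|\bar\psi_n\|)\}^{1/2}\prec\vartheta .
\]
So the $\Sigma_n'$ are close as well. Rescaling the coordinates by the $w_{n,j}$ changes the maximum norm by a factor within $1\pm\eps^\zeta$, so $\hat c_n$ is within that factor of $c(\Sigma_n')$. Lemma~\ref{lem:gauss}(b) now gives
\begin{equation} \label{eq:chat}
\max_{n\in\cN}|\hat c_n-c|\prec\bar c\quad\text{whp}.
\end{equation}

\medskip\noindent\emph{Step 4: the stopping time.}
Let $c_\kappa=\max\{(1+\kappa)c,\eps\sqrt{n^*}/2\}$ and $N_\kappa=4c_\kappa^2/\eps^2$. Then $N\le N_\kappa\le(1+3\kappa)N$. A time $n\in\cN$ meets the stopping criterion exactly when
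\[
\eps\sqrt n/2\ge\max\{(1+\kappa)\hat c_n,\ \eps\sqrt{n^*}/2\}.
\]
By \eqref{eq:chat}, whp the right side is within $\omega\bar c$ of $c_\kappa$ throughout $\cN$. Then no $n\in\cN$ below $(1-\omega)N_\kappa$ meets the criterion, and every $n\in\cN$ above $(1+\omega)N_\kappa$ does. By \eqref{eq:range} and $b\prec N$, whp
\begin{equation} \label{eq:T}
T\in\cN\qquad\text{and}\qquad|T-N_\kappa|\prec N .
\end{equation}

\medskip\noindent\emph{Step 5: coverage.}
We use the argument of \citet{ansc:1952} on the scale $\bar c\sqrt N$. By \eqref{eq:T} there are nonrandom integers $k_0<k_1$ with $|k_ib-N_\kappa|\prec N$ such that $k_0b\le T\le k_1b$ whp. By \eqref{eq:UV} and Doob's inequality,
\[
\max_{k_0\le k\le k_1}\bigl(\|U_k-U_{k_0}\|+\|V_k\|\bigr)\prec\bar c\sqrt N\quad\text{whp}.
\]
Since $\eps N=2\bar c\sqrt N$, \eqref{eq:dec} and \eqref{eq:T} show that whp
\[
\|T\bar\psi_T-U_{k_0}\|\prec\bar c\sqrt N\qquad\text{and}\qquad|\eps T/2-c_\kappa\sqrt{N_\kappa}|\prec\bar c\sqrt N .
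\]
Put $Y=\|U_{k_0}\|/\sqrt{N_\kappa}$. By Condition~\ref{cond:lin}(b), outside an event of probability $\omega$, simultaneous coverage is implied by $Y\le c_\kappa-\omega\bar c$ and implies $Y\le c_\kappa+\omega\bar c$. Also $\Delta(Y,R)\prec\bar c$ by \eqref{eq:UV}. Apply \eqref{eq:levy}, average over the pilot, and return to the original law of the chain. We obtain
\begin{equation} \label{eq:sandwich}
\Pr(R\le c_\kappa-\omega\bar c)-\omega\le\Pr(\theta_j\in C_j[T]\text{ for all }j)\le\Pr(R\le c_\kappa+\omega\bar c)+\omega .
\end{equation}

Fix one $\omega$ that serves in \eqref{eq:T} and \eqref{eq:sandwich}, and choose $\gamma>0$ with $\omega/\eps^\gamma\to0$. This is possible because $\omega$ does not depend on $\kappa$. Part (ii) follows from \eqref{eq:T}.

For (i), the two cases $c\ge\bar c/2$ and $c<\bar c/2$ both give $c_\kappa\ge c+\kappa\bar c/2$. By Lemma~\ref{lem:gauss}(a), the left side of \eqref{eq:sandwich} is at least
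\[
\Phi\bigl(z_\delta+(\kappa/2-\omega)z_{\delta/2}\bigr)-\omega\ge1-\delta+\kappa/C-\omega\ge1-\delta
\]
for small $\eps$.

For (iii), we have $\bar c=c\ge z_{\delta/2}K^{-1/2}$ and $c_\kappa+\omega\bar c\le c+2\kappa c$. By Lemma~\ref{lem:gauss}(c), the right side of \eqref{eq:sandwich} is at most $1-\delta+C\kappa c^2$. \qed

\section{Proofs for Section~\ref{sec:app}} \label{app:app}

\begin{lemma} \label{lem:count}
Consider at most $p/\eps^3$ nonrandom functions $f:\sX\to[0,A]$, and an integer $n_1\ge n_0$. For a stationary run, whp $|\bar f_n-\pi f|\prec\pi f+A\alpha$ for all these $f$ and all $n\in[n_1,n_1/\eps]$.
\end{lemma}

\begin{proof}
Split the draws into $\ell$ subsequences according to the index modulo $\ell$, and couple each with an i.i.d.\ sequence. By \eqref{eq:fail}, whp this changes every average by an amount $\prec A\alpha$. Apply \eqref{eq:bern} with $x=L+5\log(1/\eps)$ to each function and each subsequence. Outside an event of probability at most $\eps$, the coupled averages are within $\eta\,\pi f+\ell Ax/(\eta n_0)$ of $\pi f$. Finally, $\ell x/n_0\le\alpha\ell x/(bL)\le\omega\alpha$, and we take $\eta=\sqrt\omega$.
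\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $t=K(2/\alpha)^{1/r}$, so that $\pi(|h_j|>t)\le\alpha/2$. Choose $y_j^\pm$ with
\[
\pi(g_j>y_j^+)\le2\alpha\le\pi(g_j\ge y_j^+),\qquad\pi(g_j<y_j^-)\le2\alpha\le\pi(g_j\le y_j^-).
\]
Apply Lemma~\ref{lem:count} to the pilot. Whp, for every $j$, the set $\{|h_j|>t\}$ has frequency below $\alpha$, while $\{g_j\ge y_j^+\}$ and $\{g_j\le y_j^-\}$ have frequency at least $\alpha$. On this event $l_j$ and $u_j$ lie within $t\lambda_j$ of $\theta_j$, with $l_j\le y_j^-$ and $u_j\ge y_j^+$.

So $\tilde h_j=(\tilde g_j-\theta_j)/\lambda_j$ is bounded by $t$ and equals $h_j$ outside a set of probability at most $4\alpha$. Hence $\|\tilde h_j-h_j\|_r\le K+t(4\alpha)^{1/r}\le C$. H\"older's inequality gives
\[
|\pi\tilde h_j|\le C\alpha^{1-1/r}\prec\eps,\qquad\|\tilde h_j-h_j\|_2^2\le C\alpha^{1-2/r}.
\]
Thus $\psi_j=\tilde h_j-\pi\tilde h_j$ satisfies Condition~\ref{cond:lin}(a) with a larger $K$, and $|\pi\psi_j^2-1|\prec1$. If the $h_j$ are bounded and not clipped, take $\psi_j=\tilde h_j=h_j$ instead.

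Conditionally on the pilot, apply Lemma~\ref{lem:count} with $n_1=n^*$ and $A=C\alpha^{-2/r}$ to $\psi_j^2$ and to the positive and negative parts of $\psi_j$. Whp, uniformly in $j$ and $n\in\cN$,
\[
|\bar\psi_{n,j}|\prec1,\qquad\Bigl|\frac{\hat\lambda_{n,j}^2}{\lambda_j^2}-1\Bigr|=\Bigl|\frac1n\sum_{i\le n}\psi_j(X_i)^2-\bar\psi_{n,j}^2-1\Bigr|\prec1 .
\]
Now $\theta_j\in C_j[n]$ exactly when $|\bar\psi_{n,j}+\pi\tilde h_j|\le\eps\hat\lambda_{n,j}/(2\lambda_j)$. This gives (b) for small $\zeta$. With $w_{n,j}=\lambda_j/\hat\lambda_{n,j}$ we have $\hat y_{n,i,j}/w_{n,j}-\psi_j(X_i)=-\bar\psi_{n,j}$, which gives (c). The scores always have mean square at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
Take $\psi_j=h_j$ and $w_{n,j}=1$. Continuity gives $\pi h_j=0$. The $h_j$ and the scores are bounded by a constant, so (a) holds.

Let $\hat F$ be the empirical distribution function of $g_j(X_1),\dots,g_j(X_n)$. Since $\hat\xi_{n,j}(q)\le y$ exactly when $\hat F(y)\ge q$, we have $\theta_j\in C_j[n]$ exactly when $-\eps/2\le\bar\psi_{n,j}<\eps/2$. This proves (b). The draws with $g_j(X_i)\le\theta_j$ form an initial segment of the ranking. Therefore
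\[
s_j^2\sum_{i\le n}\{\hat y_{n,i,j}-\psi_j(X_i)\}^2=\bigl|\lceil nq_j\rceil-n\hat F(\theta_j)\bigr|\le1+ns_j|\bar\psi_{n,j}| .
\]
As $1/n\le\eps$, this proves (c).

The values $F_j(g_j(X_i))$ are uniform on $[0,1]$, and their empirical $q$ quantile is $F_j(\hat\xi_{n,j}(q))$. Split $[0,1]$ into $\lceil1/\alpha\rceil$ equal cells and apply Lemma~\ref{lem:count} to their indicators. Whp, for all $j$ and $n\in\cN$, every interval $J\subseteq[0,1]$ has empirical mass within $\omega|J|+C\alpha$ of its length $|J|$. Between the empirical quantiles of orders $q'<q''$, the closed interval has mass at least $q''-q'$ and the open interval has mass at most $q''-q'$. Its length is therefore within $\omega(q''-q')+C\alpha$ of $q''-q'$. The same argument applies to the interval from $0$ to an empirical quantile. Since $\alpha\prec\eps$, the last assertion follows.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}} \label{app:ex}

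\begin{proof}[Proof of Proposition~\ref{prop:expo}]
Both critical values are asymptotic to $\sqrt{2\log p}$. So $T_3$ is nonrandom, $T_3\sim8\eps^{-2}\log p$, and the half-width at termination is below $\eps/2$. By Cram\'er's theorem, a given average exceeds $1+\eps/2$ with probability $\exp\{-T_3(J+o(1))\}$, where
\[
J=\eps/2-\log(1+\eps/2)<\eps^2/8 .
\]
For some $x>0$ and all large $p$, each interval thus misses with probability at least $p^{x-1}$. By independence, the coverage is at most $(1-p^{x-1})^p\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Let $\tilde\theta$ be the vector of interval midpoints if $T'\le n$ and all widths are at most $w$, and zero otherwise. It is computed from $X_1,\dots,X_n$, and the event in question implies $\|\tilde\theta-\theta\|\le w/2$. Under the prior $\theta\sim\mathrm N_p(0,t\Sigma)$, the posterior is Normal with covariance $\Sigma/(n+1/t)$. Among translates of a symmetric convex set, the one centered at the mean has the largest Normal probability \citep{ande:1955}. The prior average of our probability is thus at most $\Pr(R\le w\sqrt{n+1/t}/2)$. Let $t\to\infty$, note that $w\sqrt n/2\le(1-x)c$, and apply Lemma~\ref{lem:gauss}(a).
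\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sticky}]
In every model, $1\le\lambda_j^2\le1+A^2\rho\le2$ and $\|g_j\|_r\le2$, so $\|h_j\|_r\le4$. For finite $m$, run a copy started at $x$ and a stationary copy, using the same fresh states and the same uniform variables to decide whether to move. They meet in one step if both have $D=0$. In any case they meet with probability at least $1/H$ at each step. Hence
\[
\sup_S|P^n(x,S)-\pi(S)|\le(D(x)+\rho)e^{-n/H}\le C(D(x)+\rho)H^mn^{-m}.
\]
Since $\rho H^m=1$, Condition~\ref{cond:mix}(a) holds with a fixed $K$.

In model $0$, write $g_j-\theta_j=\{Z+A\eps^2(D-\rho)\}+AD(V_j-\eps^2)$. The first term does not depend on $j$ and has bounded asymptotic variance by \eqref{eq:dav}. The second has autocovariances $A^2\rho\eps^2(1-\eps^2)(1-1/H)^k$, so its asymptotic variance is at most $2HA^2\rho\eps^2\le2\eps^2$. A Gaussian union bound gives $c\le C(1+\eps\sqrt L)$, which is the claim about $n^\circ$.

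For the lower bound, let $\mathcal G$ record $Z$, $D$ and the times of the moves during the first $n$ draws. Its law is the same in all models. Let $Q$ count the fresh states with $D=1$ among these draws, including the initial state if it has $D=1$. Then
\[
EQ\le\rho+2n\rho/H=\rho+2n(8\eps)^{a_0}=o\bigl(\log p/\log(1/\eps)\bigr).
\]
Hence $\eps^{-2Q}\le\sqrt p$ with probability tending to one.

The observations are a function of $\mathcal G$ and of the vectors $V$ at these $Q$ states. Let $\mathbb P_j$ be the law of those data in model $j$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ equals $\eps^{-2Q}$ if $V_j=1$ at all $Q$ states, and is zero otherwise. Under $\mathbb P_0$ and given $\mathcal G$, these $p$ ratios are independent, with mean one and variance at most $\eps^{-2Q}$. The total variation distance between $\mathbb P_0$ and $p^{-1}\sum_j\mathbb P_j$ is therefore at most $\Pr(\eps^{-2Q}>\sqrt p)+p^{-1/4}=o(1)$.

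We have $\theta_j=8\eps^3$ in model $0$ and $\theta_j=8\eps$ in model $j$. Let $\mathcal E$ be the event that $T'\le n$ and every interval contains $8\eps^3$ and has width at most $3\eps$. In model $j$, $\mathcal E$ forces the $j$th interval to miss, so $\mathbb P_j(\mathcal E)\le\delta'$. Thus $\mathbb P_0(\mathcal E)\le\delta'+o(1)$. Since $2\eps\lambda_j<3\eps$, the assumption in model $0$ gives $\mathbb P_0(T'\le n)\le\mathbb P_0(\mathcal E)+\delta'\le2\delta'+o(1)$.
\end{proof}

\end{document}
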